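# The Optimal Bias of Fixed-Batch Stochastic Gradient Descent for Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent for $\phi$-divergence distributionally robust optimization (DRO) is biased when each step sees only $M$ data points. Ghosh, Squillante and Wollega control this bias by inflating the radius of the subsampled problem and letting $M$ grow. We determine how small the bias can be at a given $M$ when the update may be any function of the batch. Measured by excess robust loss, the optimal bias in the worst case over divergences is $\Theta(M^{-2/3})$. The lower bound holds for every memoryless update. The upper bound uses nonnegative gradient weights, and its constant is independent of the divergence, the radius, the dataset size and the dimension. For the $\chi^2$ and Kullback–Leibler divergences, the best such weights have bias of order $1/M$, up to logarithms in the second case. The usual subsampled gradient does no better than about $M^{-1/2}$ and $1/\log M$, respectively.

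## 1 Introduction

Let $\Theta\subset\mathbb R^d$ be compact and convex. Let $l_1,\dots,l_N$ be convex, continuously differentiable losses with values in $[0,1]$ on $\Theta$. Fix a radius $\rho>0$ and a convex, lower semicontinuous $\phi:[0,\infty)\to[0,\infty]$ with $\phi(1)=0$. Define

$$
\mathcal P=\Big\{p\ge0:\ \sum_np_n=1,\ \frac1N\sum_n\phi(Np_n)\le\rho\Big\},\qquad r(z)=\max_{p\in\mathcal P}p\cdot z .
$$

The DRO problem is

$$
R^*=\min_{\theta\in\Theta}R(\theta),\qquad R(\theta)=r\big(l_1(\theta),\dots,l_N(\theta)\big).\tag{1}
$$

The choices $\phi(s)=(s-1)^2$ and $\phi(s)=s\log s-s+1$ give the $\chi^2$ and Kullback–Leibler (KL) divergences.

**DRO and Subsampling:** Ghosh, Squillante and Wollega (2018) approach (1) by stochastic gradient descent (SGD). Each step solves the inner maximization, with an inflated radius, on $M$ points drawn without replacement. Their Theorem 3 bounds the gradient error by a quantity of order $(1/M-1/N)^{(1-\delta)/2}$ for small $\delta>0$, and they conclude that the batch must grow. The theorem has data-dependent constants and requires a small radius, namely $\rho<1/(N-1)$ for $\chi^2$.

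**Goal:** Radius inflation is one of many corrections that a batch permits. One could also change the uncertainty set, extrapolate across sub-batches, or let the step length depend on the sampled losses. We ask for the smallest bias that any such correction can achieve at batch size $M$.

**Related Work:** For $\chi^2$, Levy et al. (2020) show that subsampling changes the objective by $O(\sqrt{(1+\rho)\log M/M})$, and that this is tight up to the logarithm. Zhang et al. (2024) extend the upper bound to Cressie–Read divergences. Duchi and Namkoong (2018) and Li (2026) prove lower bounds for estimating the robust loss from a sample. In particular, Li shows that no distribution-free rate exists if $\phi$ grows only linearly. Multilevel estimators (Levy et al. 2020; Ghosh and Squillante 2020) reduce the expected batch size but keep the bias of their largest batch. Methods that carry dual variables between steps, based on the formulation of Ben-Tal et al. (2013), fall outside our question.

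The estimation bounds do not settle the question, because SGD needs its mean update to be correct only up to a positive factor. The idea of cancelling an unknown denominator by weighting whole samples appears in determinantal averaging (Dereziński and Mahoney 2019) and in Bernoulli factories (Dughmi et al. 2017; Niazadeh et al. 2020). From the latter area we also borrow Poisson expansions of exponentials and the link between rational functions and Markov chains (Morina et al. 2019). Our covering lemma adapts the approximation of convex sets by Dudley (1974).

**Our Contributions:** Let $B^*(\phi,\rho,M)$ be the best bias that a memoryless update can guarantee at every dataset size. Let $B^+(\phi,\rho,M)$ be the same quantity for nonnegative combinations of the sampled gradients. Section 2 gives the definitions. Theorems 3 and 4 show that, for absolute constants $c,C>0$ and every $\rho>0$,

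$$
cM^{-2/3}\ \le\ \sup_\phi B^*(\phi,\rho,M)\ \le\ \sup_\phi B^+(\phi,\rho,M)\ \le\ CM^{-2/3}.
$$

Thus batches of size $\Theta(\varepsilon^{-3/2})$ are necessary and sufficient for bias $\varepsilon$. Theorem 5 treats the two standard divergences at a fixed radius.

| Divergence | Subsampled gradient | Optimal $B^+$ |
|---|---|---|
| Worst case over $\phi$ | does not tend to $0$ | $\Theta(M^{-2/3})$ |
| $\chi^2$ | $M^{-1/2}$, up to a logarithm | $\Theta(1/M)$ |
| KL | $\Omega(1/\log M)$ | $1/M$, up to logarithms |

All proofs are in the supplement.

## 2 Algorithm and Analysis

Let $N\ge M\ge2$. An *update rule* $H$ maps the current iterate and $M$ pairs (loss, gradient) to a vector. It may depend on $\phi,\rho,M,N,d$, and it may use fresh randomness provided its mean is finite. The set $\Theta$ enters only through the projection.

> **Algorithm 1: Fixed-Batch Descent**
>
> **Given:** a rule $H$, step sizes $\gamma_t$, and $\theta_1\in\Theta$. For $t=1,2,\dots$:
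>
> 1. Draw $i_1,\dots,i_M$ uniformly without replacement from $\{1,\dots,N\}$.
> 2. Set $H_t=H\big(\theta_t;(l_{i_m}(\theta_t),\nabla l_{i_m}(\theta_t))_{m\le M}\big)$.
> 3. Set $\theta_{t+1}=\Pi_\Theta(\theta_t-\gamma_tH_t)$.

A *weighting rule* has $H=\sum_mw_m\nabla l_{i_m}$, with bounded weights $w_m\ge0$ that depend only on the sampled loss values and the fresh randomness. The weights need not sum to one, so their sum acts as a batch-dependent step length. The update of Ghosh, Squillante and Wollega is a weighting rule with $\sum_mw_m=1$.

Write $h(\theta)$ for the mean update at $\theta$. An *equilibrium* is a point $\theta\in\Theta$ with $h(\theta)\cdot(\theta'-\theta)\ge0$ for all $\theta'\in\Theta$. These are the fixed points of the projected mean step. The *bias* $B(H)$ is the supremum of $R(\theta)-R^*$ over all instances of (1) and all their equilibria. Set

$$
B^*(\phi,\rho,M)=\sup_{N\ge M}\ \inf_HB(H),
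$$

and define $B^+$ by restricting the infimum to weighting rules.

### 2.1 Bias and the Inner Maximization

Call a function of $(z,n)\in[0,1]^N\times\{1,\dots,N\}$ *$M$-samplable* if it equals

$$
\mathbb E\,g(z_{i_1},\dots,z_{i_{M-1}},z_n)
$$

for a bounded measurable $g\ge0$ and independent uniform indices $i_j$.

**Proposition 1.** *Let $q(z)\in[0,\infty)^N$ and $W(z)\ge W_0>0$ be such that $NW(z)q_n(z)$ is $M$-samplable. Suppose that for all $z,z'\in[0,1]^N$,*

$$
q(z)\cdot z\ge r(z)-\varepsilon_1,\qquad q(z)\cdot z'\le r(z')+\varepsilon_2.\tag{2}
$$

*Then some weighting rule has bias at most $\varepsilon=\varepsilon_1+\varepsilon_2$. If $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$, its iterates satisfy $\liminf_tR(\theta_t)\le R^*+\varepsilon$ almost surely.*

For the converse, associate with $z\in[0,1]^N$ the affine losses

$$
l_n(\theta)=\tfrac13\big(1+z_n+\theta^{(1)}+\theta^{(2)}z_n\big),\qquad\theta\in\mathbb R^2,
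$$

and write $h(0)=(D(z),U(z))$.

**Proposition 2.** *If $B(H)<1/3$, then $D(z)>0$, and the point of $[0,1]$ nearest to $U(z)/D(z)$ is within $3B(H)$ of $r(z)$.*

Both $D$ and $U$ are polynomials of degree at most $M$ in the multiplicities of the entries of $z$. A rule with small bias therefore gives a rational approximation of the inner maximum.

**Remark 1.** No choice of radius gives a rate that is uniform in $\phi$. Take a weighting rule with $\sum_mw_m=1$, and a binary $z$ with a fraction $p$ of ones. Then $U/D\le Mp$, so $3B(H)\ge r(z)-Mp$.

For KL, convexity gives $r(z)\ge\min\{1,\rho/\log(1/p)\}$, and $p=M^{-2}$ yields bias $\Omega(1/\log M)$. For $\phi(s)=|s-1|$ we have $r(z)\ge\min\{1,\rho/2\}$ for every $p>0$. Letting $p\to0$ shows that the bias is bounded away from zero.

### 2.2 Small-Sample Weights for Every Divergence

**Theorem 3.** *There is an absolute constant $C$ such that, for every $\phi$, $\rho$ and $N\ge M$, some weighting rule has bias at most $CM^{-2/3}$.*

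The proof draws the two multipliers of the inner problem from an approximate Gibbs distribution at temperature $1/K$. The exact Gibbs weight can be written through the probability that the multipliers satisfy a Poisson collection of random linear constraints. Each constraint uses one data point, but their number is unbounded.

We keep only those collections that can be packed into a fixed system of $O(K^{3/2})$ slots. The resulting distribution may be far from the Gibbs distribution. It nevertheless satisfies a pointwise duality inequality, from which integration by parts gives (2) with errors $O(1/K)$.

### 2.3 Limits of Algorithm 1

**Theorem 4.** *There is an absolute constant $c>0$ such that the following hold for every $\rho>0$.*

*(i) For each $M\ge2$, some $\phi$ satisfies $B^*(\phi,\rho,M)\ge cM^{-2/3}$.*

*(ii) A single $\phi$ satisfies $B^*(\phi,\rho,M)\ge cM^{-2/3}/\log^4M$ for all $M\ge2$.*

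*In both parts $\phi$ is finite and vanishes only at $1$. In (i) it can be taken strictly convex and superlinear.*

The hard divergence has a staircase derivative. The data contain about $\varepsilon^{-1/2}$ types of rare points, and the common points determine which rare type the adversary prefers. As the rare types become rarer together, the gain from each drops in about $\varepsilon^{-1}$ steps of size $\varepsilon$. These $\varepsilon^{-3/2}$ steps occur at well-separated scales. A polynomial of degree $M$ changes its dominant term at most $M$ times, so it cannot follow all of them.

**Remark 2.** Theorem 3 concerns batch size, not total work. Its step lengths can have enormous variance, and we do not propose the rule as a practical method. The datasets in Theorem 4 are very large compared with $M$.

## 3 Results for the $\chi^2$ and KL Divergences

**Theorem 5.** *For each $\rho>0$ there are $c_\rho,C_\rho>0$ such that, for all $M\ge2$,*

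$$
\frac{c_\rho}{M}\le B^+(\chi^2,\rho,M)\le\frac{(1+\rho)(1+\rho^{-1/2})}{\lfloor M/2\rfloor},
$$

$$
\frac{c_\rho}{M\log M}\le B^+(\mathrm{KL},\rho,M)\le\frac{C_\rho\log M}{M}.
$$

For both divergences the optimal weights, up to normalization, form a one-parameter family. This is what permits the faster rate. These lower bounds, unlike those of Theorem 4, are proved only for weighting rules. We leave the logarithmic gap for KL open.

**In Summary.** The batch of a memoryless method must in general grow, as Ghosh, Squillante and Wollega argue. The required size is $\Theta(\varepsilon^{-3/2})$ in the worst case. This size suffices even for divergences where the subsampled gradient needs exponentially large batches or has no uniform guarantee.

# Supplement

## A Proofs of Results

Section A.1 proves the two propositions. Sections A.2, A.3 and A.4 prove Theorems 3, 4 and 5. We write $\bar z=N^{-1}\sum_nz_n$. Since only $\phi/\rho$ matters, we take $\rho=1$ in Sections A.2 and A.3.

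### A.1 Bias and the Inner Maximization

**Proof of Proposition 1:** Draw $M$ auxiliary independent uniform labels from $\{1,\dots,N\}$. Replace every occurrence of the $j$th distinct label by the $j$th index of the batch. This produces independent uniform indices $i_1',\dots,i_M'$, all in the batch.

Let $g$ represent $NWq_n$, and take $H=g(z_{i_1'},\dots,z_{i_M'})\nabla l_{i_M'}$, where $z=l(\theta)$. Then $h(\theta)=W(z)\sum_nq_n(z)\nabla l_n(\theta)$. For a minimizer $\theta^*$, convexity and (2) give

$$
h(\theta)\cdot(\theta-\theta^*)\ge W(z)\,q(z)\cdot\big(z-l(\theta^*)\big)\ge W(z)\big(R(\theta)-R^*-\varepsilon\big).
$$

At an equilibrium the left side is nonpositive, which proves the bias bound.

The iterates satisfy

$$
2\gamma_tH_t\cdot(\theta_t-\theta^*)\le\|\theta_t-\theta^*\|^2-\|\theta_{t+1}-\theta^*\|^2+\gamma_t^2\|H_t\|^2 .
$$

Since $H_t$ is bounded, the martingale $\sum_t\gamma_t(H_t-h(\theta_t))\cdot(\theta_t-\theta^*)$ converges almost surely. Hence the partial sums of $\gamma_tW(l(\theta_t))(R(\theta_t)-R^*-\varepsilon)$ are almost surely bounded above. The last claim follows from $W\ge W_0$ and $\sum\gamma_t=\infty$. $\square$

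**Proof of Proposition 2:** Let $\Theta$ be the segment from $0$ to $\theta'$. For $t\in[0,1]$, each of the following choices keeps the losses in $[0,1]$.

| $\theta'$ | $0$ is an equilibrium if | $R(0)-R(\theta')$ |
|---|---|---|
| $(-1,0)$ | $D\le0$ | $1/3$ |
| $(t,-1)$ | $U\le tD$ | $(r(z)-t)/3$ |
| $(-t,1)$ | $U\ge tD$ | $(t-r(z))/3$ |

The first row gives $D>0$. Let $t$ be the point of $[0,1]$ nearest to $U/D$. Use the second row if $t<r(z)$ and the third if $t>r(z)$. $\square$

### A.2 Small-Sample Weights for Every Divergence

We first write the inner maximization as a linear program with two constraints. Let $I=\{s\in[0,N]:\phi(s)\le N\}$, an interval containing every feasible value of $Np_n$. An *item* is a pair $e=(n,s)$ with $s\ne1$ in the interior of $I$. Let $E$ be the set of items. With $\phi'$ the right derivative, put

$$
m_e=\frac{\operatorname{sgn}(s-1)}{1+|\phi'(s)|},\qquad\kappa(de)=\frac{1+|\phi'(s)|}{N}\,ds .
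$$

The measure $\kappa$ is finite. For a measure $x$ with $0\le x\le\kappa$, define

$$
q_n(x)=\frac1N+\int_{e=(n,\cdot)}m_e\,dx,\qquad\mu(x)=\int m_e\,dx,\qquad\nu(x)=\int(1-|m_e|)\,dx .
$$

**Lemma 6.** *For $z\in[0,1]^N$ and $0\le x\le\kappa$, we have $q(x)\ge0$ and*

$$
q(x)\cdot z\le r(z)+\mu_++(\nu-1)_+,\qquad x(E)\le3+\mu_++(\nu-1)_+.\tag{3}
$$

*Some $x^*$ with $0\le x^*\le\kappa$ has $\mu=0$, $\nu\le1$ and $q(x^*)\cdot z=r(z)$.*

*Proof.* Fix $n$, and let $a_+$ and $a_-$ be the integrals of $dx/d\kappa$ over $s>1$ and $s<1$. Then $Nq_n=1+a_+-a_-\ge0$. Since $|\phi'|$ increases away from $1$, the contribution of $n$ to $N\nu$ is

$$
\int|\phi'|\,\frac{dx}{d\kappa}\,ds\ \ge\ \phi(1+a_+)+\phi(1-a_-)\ \ge\ \phi(Nq_n).
$$

So $\mu=0$ and $\nu\le1$ imply $q(x)\in\mathcal P$.

For general $x$, scale down its part on $\{m>0\}$ or on $\{m<0\}$ until $\mu=0$. This lowers $q\cdot z$ by at most $\mu_+$ and does not increase $\nu$. Dividing the result by $\max\{1,\nu\}$ makes it feasible. Therefore

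$$
q(x)\cdot z-\bar z\le\mu_++\max\{1,\nu\}\,(r(z)-\bar z).
$$

As $0\le r(z)-\bar z\le1$, the first inequality in (3) follows. The second follows from

$$
x(E)=\nu+\mu+2\int_{m<0}|m|\,dx\le\nu+\mu+2 .
$$

Finally, take an optimal $p^*$, and let $dx^*/d\kappa$ be the indicator that $s$ lies between $1$ and $Np_n^*$. $\square$

For $y=(\alpha,\lambda)\in Y=[0,2]\times[-1,2]$, let

$$
v_e(y)=m_e(z_n-\lambda)-\alpha(1-|m_e|).
$$

Note that $v_e(y)\le2$. The Lagrangian is

$$
L(y,x)=\bar z+\alpha+\int v_e(y)\,dx=q(x)\cdot z-\lambda\mu(x)-\alpha(\nu(x)-1).
$$

Since $x^*\le\kappa$ and $x^*(E)\le3$, every $y\in Y$ and $\delta\ge0$ satisfy

$$
r(z)\le L(y,x^*)\le\bar z+\alpha+\int_{v_e(y)>\delta}v_e(y)\,d\kappa+3\delta.\tag{4}
$$

For $\delta\in(0,1]$, a *$\delta$-cell* is a set

$$
\big\{e:\ \operatorname{sgn}m_e=\varsigma,\ \ m_ez_n\ge b+(|m_e|-a)^2\big\},
$$

indexed by $\varsigma\in\{-1,1\}$, $a\in\sqrt\delta\,\mathbb Z\cap[-4,4]$ and $b\in\frac\delta4\mathbb Z\cap[-9,1]$. There are at most $738\,\delta^{-3/2}$ such indices. Whether $(n,s)$ belongs to a given cell depends only on $(z_n,s)$.

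**Lemma 7.** *If $y\in Y$ and $v_e(y)>\delta$, then $e$ lies in a $\delta$-cell on which $v(y)>\delta/2$.*

*Proof.* Let $\varsigma=\operatorname{sgn}m_e$. On items of this sign, use the coordinates $t=|m|$ and $u=mz_n$. Then $v=u-\alpha-gt$, where $g=\varsigma\lambda-\alpha\in[-4,2]$.

Let $e$ have coordinates $(t_0,u_0)$. Choose $a$ within $\sqrt\delta/2$ of $t_0-g/2$. Obtain $b$ by rounding $u_0-(t_0-a)^2$ down to its grid. Both lie in the allowed ranges, and the resulting cell contains $e$.

On this cell, $v\ge Q(t):=b-\alpha+(t-a)^2-gt$. We have $Q(t_0)\ge v_e-\delta/4$ and

$$
Q(t_0)-\min Q=(t_0-a-g/2)^2\le\delta/4 .
$$

Hence $v\ge v_e-\delta/2>\delta/2$ on the cell. $\square$

**The random constraints.** Let $K\ge2$ be a power of two. For each $\delta\in\{1,\frac12,\dots,\frac1K\}$ and each $\delta$-cell $A$, create a *bin* $(\delta,A)$ with $n_\delta=300K\delta$ slots. The total number of slots is less than $10^6K^{3/2}-1$.

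A *cut* is a pair $(e,\sigma)\in E\times[0,2]$, representing the constraint $v_e(y)\le\sigma$. The bin $(\delta,A)$ *accepts* this cut if $e\in A$ and $\sigma\le2\delta$. A tuple $S$ of cuts is *packable* if its members can be assigned to distinct slots of bins that accept them. Three properties are immediate.

- **(P1)** Deleting a cut preserves packability.
- **(P2)** Lowering the value $\sigma$ of a cut preserves packability.
- **(P3)** If $S$ is packable and a bin accepts fewer than $n_\delta$ of its cuts, then adding any cut accepted by that bin preserves packability.

Let $\Lambda(de,d\sigma)=K\kappa(de)\,d\sigma$ and

$$
Z(y)=\sum_{k\ge0}\frac1{k!}\int\mathbf 1\{S\text{ packable}\}\prod_{i=1}^k\mathbf 1\{v_{e_i}(y)\le\sigma_i\}\ \Lambda^k(dS).\tag{5}
$$

The sum is finite, and $Z\ge1$ because of the empty tuple. Let $\mathbb P_y$ be the law on tuples obtained by normalizing (5). Define

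$$
f_y(e,\sigma)=\mathbb P_y\big(S+(e,\sigma)\text{ is packable}\big),
$$

$$
x_y(de)=\mathbf 1\{v_e(y)>0\}\,f_y(e,v_e(y))\,\kappa(de).
$$

Then $0\le x_y\le\kappa$, and $f_y$ is nonincreasing in $\sigma$ by (P2).

Let $X$ count the cuts of $S$ in a set $\mathcal C$, and put $\mathcal C_y=\mathcal C\cap\{v_e(y)\le\sigma\}$. Singling out one or $j$ coordinates in (5), and using (P1), gives

$$
\mathbb E_yX=\int_{\mathcal C_y}f_y\,d\Lambda,\qquad\mathbb P_y(X\ge j)\le\mathbb E_y\binom Xj\le\frac{\Lambda(\mathcal C_y)^j}{j!}.\tag{6}
$$

The first relation is an instance of the identity of Nguyen and Zessin (1979).

**Lemma 8.** *Every $y\in Y$ satisfies $r(z)\le L(y,x_y)+(3+x_y(E))/K$.*

*Proof.* Call a bin $(\delta,A)$ *inner* if $v(y)>\delta/2$ on $A$. Write $A'=A\cap\{v(y)\le2\delta\}$. Call an inner bin *heavy* if $x_y(A')\ge12$.

Consider an inner bin that is not heavy, and let $\mathcal C$ be the set of cuts it accepts. Then

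$$
\mathcal C_y=\{(e,\sigma):e\in A',\ v_e\le\sigma\le2\delta\}.
$$

By (6) and the monotonicity of $f_y$, we have $\mathbb E_yX\le2K\delta\,x_y(A')\le24K\delta$. Markov's inequality gives $\mathbb P_y(X\ge n_\delta)\le1/2$. By (P3), $f_y(e,v_e)\ge1/2$ on $A'$.

It follows that $\kappa(A')\le24$ and $\Lambda(\mathcal C_y)\le48K\delta$. The second part of (6), with $j!\ge(j/3)^j$, now yields

$$
\mathbb P_y(X\ge n_\delta)\le(144/300)^{n_\delta}\le1/n_\delta .
$$

For $e\in A'$ and $f=f_y(e,v_e)$, a second use of (P3) gives $v_e(1-f)\le2\delta/n_\delta\le f/K$. Equivalently,

$$
v_e\,\kappa(de)\le(v_e+1/K)\,x_y(de).\tag{7}
$$

By Lemma 7, inequality (7) holds throughout $\{\delta<v\le2\delta\}$ whenever scale $\delta$ has no heavy bin.

If no bin is heavy, apply (4) with threshold $1/K$ and then (7).

Otherwise take a heavy bin $(\delta,A)$ with $\delta$ as large as possible, and apply (4) with threshold $2\delta$. Inequality (7) holds on $\{v>2\delta\}$. The remaining term satisfies $6\delta\le\int_{A'}v\,dx_y$, and $A'$ is disjoint from $\{v>2\delta\}$.

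Since $x_y$ is carried by $\{v>0\}$, the claim follows in both cases. $\square$

**Proof of Theorem 3:** Define

$$
W(z)=\int_Ye^{-K\alpha}Z(y)\,dy,\qquad\pi(y)=\frac{e^{-K\alpha}Z(y)}{W(z)},\qquad\bar x=\int_Yx_y\,\pi(y)\,dy .
$$

We verify the hypotheses of Proposition 1 for $q=q(\bar x)$.

*Step 1: integration by parts.* Fix the items in (5). Packability is constant on products of intervals with endpoints in $\{0,2/K,4/K,\dots,2\}$. The integral over the $\sigma_i$ is therefore a piecewise multilinear function of the $v_{e_i}(y)$, with a Lipschitz constant independent of the items.

Each $v_e$ is affine with nonzero gradient. By Fubini's theorem, for almost every $y$ the value $v_e(y)$ avoids these endpoints for $\kappa$-almost every $e$. Thus $Z$ is Lipschitz, and differentiation under the integral gives, almost everywhere,

$$
\nabla Z(y)=-KZ(y)\int\nabla v_e\;x_y(de).
$$

Hence $\nabla\pi(y)=-K\pi(y)\nabla_1L(y,x_y)$, where $\nabla_1$ acts on the first argument only.

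Fix $y^\circ\in Y$. The field $(y-y^\circ)\pi(y)$ has nonnegative outward flux through the boundary of $Y$. The divergence theorem gives

$$
\mathbb E_\pi\big[(y-y^\circ)\cdot\nabla_1L(y,x_y)\big]\le2/K .
$$

Since $L$ is affine in each argument, the left side equals $\mathbb E_\pi L(y,x_y)-L(y^\circ,\bar x)$.

*Step 2: accuracy.* Write $\mu=\mu(\bar x)$, $\nu=\nu(\bar x)$ and $\xi=|\mu|+(\nu-1)_+$. Combine Step 1 with Lemma 8 and the bound $\bar x(E)\le3+\xi$ from (3). Minimizing over $y^\circ$ gives

$$
q\cdot z-2\mu_+-\mu_--2(\nu-1)_+=\min_{y^\circ\in Y}L(y^\circ,\bar x)\ge r(z)-\frac{8+\xi}{K}.
$$

By (3), the left side is at most $r(z)-\xi$. Hence $\xi\le8/(K-1)$ and $q\cdot z\ge r(z)-8/(K-1)$. Applying (3) to $z'$ gives $q\cdot z'\le r(z')+8/(K-1)$. Thus (2) holds with $\varepsilon_1+\varepsilon_2=16/(K-1)$.

*Step 3: batch size.* The quantity $NW(z)q_n$ is obtained by inserting the factor

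$$
1+\int_I\operatorname{sgn}(s-1)\,\mathbf 1\big\{v_{(n,s)}(y)>0,\ S+\big((n,s),v_{(n,s)}(y)\big)\text{ packable}\big\}\,ds
$$

into the integrand of (5), multiplying by $e^{-K\alpha}$, and integrating over $Y$. This factor lies in $[0,N]$.

Each copy of $\Lambda$ averages over one uniform data index, and the integrand depends on that index only through its loss value. Packable tuples have fewer than $10^6K^{3/2}-1$ members. So $NWq_n$ is $M$-samplable whenever $M\ge10^6K^{3/2}$. Also $W\ge\int_Ye^{-K\alpha}dy>0$.

Take the largest power of two $K\ge2$ satisfying this condition. If none exists, then $M$ is bounded by an absolute constant, and the trivial bound $B\le1$ suffices. $\square$

### A.3 Limits of Algorithm 1

Let $J\ge1$, $k\ge32J$ and $b\ge2$ be integers. Put $\Delta=k^{-2}$ and $T=4J^2k$. A finite convex $\phi$ is a *$(J,k,b)$-staircase* if $\phi(s)=1-s$ on $[0,1]$, $\phi'\ge1$ on $(1,\infty)$, and

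$$
1+\phi'(s)=g_n:=g\,e^{\Delta\lfloor n/J\rfloor}\qquad\text{for }s_0b^{2n-1}<s<s_0b^{2n+1},\quad1\le n\le2T,
$$

for some $g\in[2,3]$ and some integer $s_0\ge1$. Note that $2\le g_n\le ge^{8J/k}<4$.

**Lemma 9.** *Suppose $T\ge3M+4$ and $b$ is sufficiently large in terms of $M,J,k$. For every $(J,k,b)$-staircase there is an $N\ge M$ at which every update rule has $B(H)>\Delta/100$.*

*Proof.* For $0\le j<J$ and $1\le t\le T$, set

$$
\lambda_j=\frac{2j}k,\qquad\zeta_j=\frac12+\lambda_j,\qquad n_j(t)=4jkJ+j+t .
$$

Then $1\le n_j(t)\le2T$. The vector $z(t,\beta)$ has entries of the following types:

- a fraction $\beta_j$ of *common* entries equal to $\lambda_j$, for each $j$;
- a fraction $s_0^{-1}b^{-2n_j(t)}$ of *rare* entries equal to $\zeta_j$, for each $j$;
- one further common type, with value $0$, filling the remainder.

Let $\eta=\Delta/100$. For each $j$, fix a product grid $\mathcal G_j\subset(0,1)^J$ with $M+1$ rational values per coordinate, on which $\beta_j\ge1-\eta$ and $\sum_i\beta_i<1$. Take $b\ge J/\eta$ large enough that the remainder is always positive. Choose $N\ge M$ so that all multiplicities are integers.

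*Step 1: the inner maximum.* We claim that for $\beta\in\mathcal G_j$,

$$
\Big|r(z(t,\beta))-\lambda_j-\frac1{2g_{n_j(t)}}\Big|\le2\eta.\tag{8}
$$

For the lower estimate, write $n=n_j(t)$ and move mass $1/g_n\le1/2$ from type $\lambda_j$ to type $\zeta_j$. The likelihood ratio on the latter stays below $s_0b^{2n+1}$. The divergence is therefore at most $1/g_n+(g_n-1)/g_n=1$. The objective is at least $\lambda_j-\eta+1/(2g_n)$.

For the upper estimate, convexity lets us take the optimal distribution to be constant on each type. Let type $a$ have value $z_a$, original mass $P_a$ and new mass $Q_a$. Put $y_a=(Q_a-P_a)_+$. Then

$$
r-\lambda_j\le\eta+\sum_ay_a(z_a-\lambda_j)_+ .
$$

The mass removed equals the mass added, so the divergence equals $\sum_a[y_a+P_a\phi(1+y_a/P_a)]$. The summand is at least $2y_a$ for a common type. For rare type $i$, with $n=n_i(t)$, it is at least $g_ny_a-3/b$, because $\phi(s)\ge(g_n-1)(s-s_0b^{2n-1})$ for all $s$. Common values are at most $1/16$. Thus

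$$
r-\lambda_j\le\eta+\Big(1+\frac{3J}b\Big)\max\Big\{\frac1{32},\ \max_i\frac{\zeta_i-\lambda_j}{g_{n_i(t)}}\Big\}.
$$

For $i\ne j$, let $d=4(i-j)/k$, so that $|d|\le1/8$ and $d^2\ge16\Delta$. Then $\zeta_i-\lambda_j=(1+d)/2$ and $g_{n_i(t)}\ge e^{d-\Delta}g_{n_j(t)}$. Moreover,

$$
(1+d)e^{\Delta-d}\le e^{\Delta-d^2/4}<1 .
$$

The maximum is therefore $1/(2g_{n_j(t)})\in[1/8,1/4]$. This proves (8), and also shows that $r\in[1/10,1/3]$.

For each $t<T$, let $j(t)$ be the index for which $J$ divides $j(t)+t+1$. For $j=j(t)$ we have $g_{n_j(t+1)}=e^\Delta g_{n_j(t)}$. By (8), every $\beta\in\mathcal G_{j(t)}$ satisfies

$$
r(z(t,\beta))-r(z(t+1,\beta))\ge\frac{1-e^{-\Delta}}8-4\eta\ge\frac\Delta{15}.\tag{9}
$$

*Step 2: the mean update.* Suppose $B(H)\le\Delta/100$. The probability of any ordered sequence of $M$ types is a constant times a product of $M$ affine functions of the multiplicities. All rare multiplicities are proportional to $\tau=b^{-2t}$. Hence, at $z(t,\beta)$,

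$$
(D,U)=\sum_{i=0}^M\tau^iC_i(\beta),
$$

where each $C_i$ is an $\mathbb R^2$-valued polynomial of degree at most $M$ that does not depend on $t$. By Proposition 2, they do not all vanish.

Let $\|C\|=\max_{[0,1]^J}|C|$. No nonzero polynomial of degree at most $M$ vanishes on a grid $\mathcal G_j$. By equivalence of norms, there is $\Gamma=\Gamma(M,J,k)$ such that $\max_{\mathcal G_j}|C|\ge\|C\|/\Gamma$ for all $j$ and all such $C$.

The smallest index maximizing $\tau^i\|C_i\|$ is nonincreasing in $t$. Since $T\ge3M+4$, it takes the same value $i$ at four consecutive times $t-1,t,t+1,t+2$. At the two middle times,

$$
\tau^{i'}\|C_{i'}\|\le b^{-2}\tau^i\|C_i\|\qquad(i'\ne i).
$$

This follows by comparison with time $t-1$ if $i'>i$, and with time $t+2$ if $i'<i$.

Choose $\beta\in\mathcal G_{j(t)}$ with $|C_i(\beta)|\ge\|C_i\|/\Gamma$. At both middle times,

$$
\big|\tau^{-i}(D,U)-C_i(\beta)\big|\le M\Gamma b^{-2}\,|C_i(\beta)| .
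$$

For large $b$, the angle between the two vectors $(D,U)$ is thus at most $4M\Gamma b^{-2}$.

Because $r\in[1/10,1/3]$, Proposition 2 shows that both vectors have $D>0$, $U/D\in[0,1]$ and $|U/D-r|\le3\Delta/100$. The tangent is $2$-Lipschitz on $[0,\pi/4]$, so (9) implies

$$
\frac\Delta{15}\le\frac{6\Delta}{100}+\frac{8M\Gamma}{b^2}.
$$

This is false for large $b$. $\square$

**Proof of Theorem 4:** For (i), apply Lemma 9 with $J=\lceil M^{1/3}\rceil$ and $k=32J$.

To obtain strict convexity and superlinear growth, fix the resulting $N$ and add $\epsilon(s-1)^2/N^2$ to $\phi$. The new ball lies between the old balls of radii $1-\epsilon$ and $1$. Mixing with the uniform distribution shows that $r$ changes by at most $\epsilon$. Every bias therefore changes by at most $2\epsilon$, and we take $\epsilon=\Delta/400$.

For (ii), let $\ell=1,2,\dots$ and use

$$
M_\ell=8^\ell,\qquad J_\ell=2^\ell,\qquad k_\ell=40\,\ell^22^\ell,
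$$

with $b_\ell$ supplied by Lemma 9. Choose the offsets $s_0$ so that the staircases occupy successive disjoint intervals. Start with $1+\phi'=2$ to the right of $1$, and keep $\phi'$ constant between staircases. Since $\sum_\ell8J_\ell/k_\ell<\log(3/2)$, each staircase starts at some $g\in[2,3]$.

The resulting $\phi$ is a $(J_\ell,k_\ell,b_\ell)$-staircase for every $\ell$. A rule may ignore part of its batch, so $B^*(\phi,1,M)\ge1/(100k_\ell^2)$ whenever $M\le8^\ell$. Take $\ell=\lceil\log_8M\rceil$. $\square$

### A.4 The $\chi^2$ and KL Divergences

In this section $\langle\cdot\rangle$ denotes the average over $n$.

**Proof of Theorem 5:** We prove the two upper bounds and then the lower bounds.

**Upper bound for $\chi^2$.** Let $K=\lfloor M/2\rfloor$ and $\eta=(1+\rho^{-1/2})/K$. For $0\le k\le K$, set

$$
\lambda_k=-\rho^{-1/2}+k\eta,\qquad a_k=\langle(z-\lambda_k)_+\rangle,\qquad b_k=\langle(z-\lambda_k)_+^2\rangle+\eta^2 .
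$$

Let $k^*<K$ be the last index with $a_k>0$. Put $s_0=1$, $d_0=0$, $u_0=\rho$, and $u_k=1+\rho$ for $k\ge1$. For $1\le k\le k^*$, put $s_k=(z-\lambda_k)_+/a_k$ and $d_k=b_k/a_k^2\ge1$. Define

$$
W_k=\prod_{j<k}u_j\prod_{j=1}^ka_j^2\prod_{j=k+1}^Kb_j,\qquad W=\sum_kW_k\ge\eta^{2K},
$$

$$
\pi_k=\frac{W_k}W,\qquad Nq=\sum_{k\le k^*}\pi_ks_k .
$$

After one factor $a_k$ is cancelled, each $W_ks_k$ with $k\ge1$ is a nonnegative function of $z_n$ times at most $2K-1$ averages of nonnegative functions. The same expression vanishes for $k>k^*$, and $W_0$ is a product of $K$ averages. Hence $NWq_n$ is $M$-samplable.

We have $\pi_{k+1}d_{k+1}=\pi_ku_k$ for $k<k^*$. Also $\langle s_k^2\rangle-(1+\rho)\le d_k-u_k$. By convexity,

$$
\langle(Nq)^2\rangle-(1+\rho)\le\sum_{k\le k^*}\pi_k(d_k-u_k)=-\pi_{k^*}u_{k^*}\le0 .
$$

Thus $q\in\mathcal P$.

For $1\le k\le k^*$, any feasible ratio $s=Np$ satisfies

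$$
\langle zs\rangle\le\lambda_k+a_k\langle s_ks\rangle\le\lambda_k+\tfrac12a_k\big(\langle s_k^2\rangle+1+\rho\big).
$$

On the other hand, $\langle zs_k\rangle=\lambda_k+a_k\langle s_k^2\rangle$. Using $\langle s_k^2\rangle=d_k-\eta^2/a_k^2$ and $\eta/a_k\le\sqrt{d_k}\le d_k$, we obtain

$$
r(z)-\langle zs_k\rangle\le\tfrac12a_k(u_k-d_k)+\tfrac12\eta d_k .
$$

This also holds for $k=0$, since $r(z)-\bar z\le\sqrt\rho/2$ and $a_0\ge\rho^{-1/2}$.

Average over $\pi$. The balance relations give

$$
\sum_{k\le k^*}\pi_ka_k(u_k-d_k)=\sum_{k\le k^*}\pi_ku_k(a_k-a_{k+1})\le(1+\rho)\eta,\qquad\sum_{k\le k^*}\pi_kd_k\le1+\rho .
$$

Proposition 1 applies with $\varepsilon_1=(1+\rho)\eta$ and $\varepsilon_2=0$.

**Upper bound for KL.** For $\beta\ge0$, let

$$
A(\beta)=\langle e^{\beta z}\rangle,\qquad q^\beta_n=\frac{e^{\beta z_n}}{NA(\beta)},\qquad g(\beta)=q^\beta\cdot z .
$$

The function $g=(\log A)'$ is nondecreasing and $1$-Lipschitz, with values in $[0,1]$. The divergence of $q^\beta$ is $\mathrm{KL}(q^\beta)=\beta g(\beta)-\int_0^\beta g$.

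For an integer $K\ge2$, let $[\,\cdot\,]$ denote rounding down to the grid

$$
\mathcal G=\{j/K:0\le j<K\}\cup\{K/j:1\le j\le K\}.
$$

For $\alpha>0$, define

$$
F(\alpha)=\alpha\rho+\int_0^1g([u/\alpha])\,du=\alpha\rho+\alpha\int_0^{1/\alpha}g([b])\,db .
$$

Put $\alpha'=\alpha+1/K$. If $u/\alpha\ge1$, then $[u/\alpha]\ge u/\alpha'$. Otherwise $[u/\alpha]\ge u/\alpha-1/K$. Weak duality gives

$$
r(z)\le\alpha'\rho+\alpha'\log A(1/\alpha')=\alpha'\rho+\int_0^1g(u/\alpha')\,du\le F(\alpha)+\frac{1+\rho}K .
$$

Writing $\beta=[1/\alpha]$, we have almost everywhere

$$
F'(\alpha)=\rho-\beta g(\beta)+\int_0^\beta g([b])\,db\le\rho-\mathrm{KL}(q^\beta),\qquad F-\alpha F'=g(\beta).
$$

Let $\pi\propto e^{-KF}$ on $(0,\infty)$. Integration by parts gives $\mathbb E_\pi F'\ge0$ and $\mathbb E_\pi[\alpha F']=1/K$. Hence $\bar q=\mathbb E_\pi q^{[1/\alpha]}$ lies in $\mathcal P$ and satisfies $\bar q\cdot z\ge r(z)-(2+\rho)/K$.

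It remains to make this samplable. Let $w_\beta(\alpha)$ be $K$ times the length of $\{u\in[0,1]:[u/\alpha]=\beta\}$. Then

$$
e^{-KF(\alpha)}=e^{-K(\alpha\rho+1)}\prod_{\beta\in\mathcal G}\exp\big(w_\beta(\alpha)(1-g(\beta))\big).
$$

Let $\beta^+$ be the next grid point, with $K^+=\infty$. Then $w_\beta\le\bar w_\beta:=K(1-\beta/\beta^+)$, and $\sum_\beta\bar w_\beta\le2K(1+\log K)$.

Replace the exponential indexed by $\beta$ with its Taylor polynomial of degree $n_\beta=\lceil6\bar w_\beta+2\log_2K\rceil$. The relative loss is at most $\bar w_\beta^{n_\beta}/n_\beta!\le2^{-n_\beta}\le K^{-2}$. The whole product is therefore multiplied by some $\omega(\alpha)\in[1-2/K,1]$.

The vector $q=\mathbb E_\pi[\omega(\alpha)q^{[1/\alpha]}]$ satisfies $(1-2/K)\bar q\le q\le\bar q$. So (2) holds with $\varepsilon_1=(4+\rho)/K$ and $\varepsilon_2=0$. Take

$$
W=\prod_{\beta\in\mathcal G}A(\beta)^{n_\beta+1}\int_0^\infty e^{-KF}\,d\alpha\ \ge\ \frac{e^{-K}}{K\rho}.
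$$

Since $1-g(\beta)=\langle(1-z)e^{\beta z}\rangle/A(\beta)$, all denominators cancel in $NWq_n$. It is $M$-samplable once $M\ge\sum_\beta(n_\beta+1)$, and this sum is $O(K\log K)$. Proposition 1 gives the bound, with small $M$ absorbed into $C_\rho$.

**Lower bounds.** Let $\psi(p)=r(z)$ for a binary $z$ with a fraction $p$ of ones. Put $p_c=1/(1+\rho)$ for $\chi^2$ and $p_c=e^{-\rho}$ for KL. Then $\psi(p)=1$ for $p\ge p_c$.

Let $\delta=p_c(1-p_c)/M$. As $N\to\infty$, choose attainable fractions $p\ge p_c$ and $p'\le p_c-\delta$ that tend to these two bounds. The ratio of the probabilities of any ordered batch pattern under $p'$ and $p$ tends to a number in

$$
\big[(1-1/M)^M,(1+1/M)^M\big]\subset[1/4,3].
$$

For large $N$, all these ratios lie in $[1/5,5]$.

Consider a weighting rule with bias $B<1/3$. Both $D$ and $D-U$ are expectations of nonnegative functions of the pattern. So the value of $1-U/D$ at $p'$ is at most $25$ times its value at $p$. By Proposition 2 the latter is at most $3B$, and a second application gives

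$$
1-\psi(p')\le78B .
$$

For $\chi^2$, the Cauchy–Schwarz inequality gives $\psi(p')^2\le(1+\rho)p'\le1-\delta$. Hence $1-\psi(p')\ge\delta/2$.

For KL, put $u=1-\psi(p')$ and let $\operatorname{Ent}$ denote binary entropy. Feasibility implies $\rho\ge(1-u)\log(1/p')-\operatorname{Ent}(u)$. Therefore

$$
u\log(1/p')+\operatorname{Ent}(u)\ge\log(p_c/p')\ge\delta .
$$

For large $N$ we have $p'\ge p_c/3$. Since $\operatorname{Ent}(u)\le u(1+\log(1/u))$, it follows that $u$ is at least a positive constant, depending on $\rho$, times $1/(M\log M)$. $\square$
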